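# Dimension-Free Bounds on Lower-Level Ties in Randomly Perturbed Multiobjective Bilevel Programs

Claude

*Autonomous unpublished manuscript*

Multiplier rules for nonconvex bilevel programs involve up to $n+1$ optimal responses of the follower, where $n$ is the number of leader variables. We show that a small random perturbation removes the dependence on $n$. The leader chooses from a compact set of any dimension, finite or infinite. The follower chooses from a compact semialgebraic subset of $R^m$, under further constraints that may depend on the leader. In the follower's variable, the upper-level data are uniformly bounded and Lipschitz, and the lower-level data are uniformly $C^r$. We add a random affine function of size $\sigma$ to the upper-level data, and a Gaussian field of size $\sigma$ and smoothness $s$ to the lower-level data. We require $r\ge2s$, with $s$ above a threshold that depends only on $m$ and the number of upper-level functions.

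Under these assumptions, the largest number of optimal responses over the entire weak Pareto set has expectation $O(\sigma^{-\alpha})$ for every $\alpha>m/(r-s)$. No convexity or constraint qualification is needed, and the exponent $m/(r-s)$ cannot be lowered. For continuous objectives, almost surely the response set is finite at every local solution for every preference whose level sets contain the tip of an open cone. For smooth data and a convex leader set, we deduce a finite multiplier rule without partial calmness at local weak Pareto solutions whose selected response is nondegenerate.

*Key words*: bilevel programming; multiobjective optimization; preference; necessary optimality condition; smoothed analysis; semialgebraic geometry

*MSC2020 subject classification*: Primary: 90C29, 90C46; secondary: 90C31, 60G15

## 1. Introduction.

Let $X$ be a set of leader decisions, $Y\subseteq[0,1]^m$ a nonempty compact semialgebraic set, and $\prec$ a preference on $R^N$. This paper concerns the problem

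$$\text{(BLPP)}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t. } x\in X,\quad y\in S(x),\quad G(x,y)\le0,$$

in which $S(x)$ is the set of global solutions of

$$(P_x)\qquad \min_y\ f(x,y)\quad\text{s.t. } y\in Y,\quad g(x,y)\le0 .$$

The maps $F,G,f,g$ take values in $R^N,R^q,R,R^p$, with $p,q\ge0$. We write $V(x)$ for the optimal value of $(P_x)$.

A feasible point is a (local) solution if no (nearby) feasible point has a preferred value of $F$. Weak Pareto solutions correspond to the preference "strictly smaller in every component." Our finiteness result covers the following wider class.

**Definition 1.1.** A preference is *solid* if for each $\bar a\in R^N$ there is a nonempty open cone such that $\bar a+v\prec\bar a$ for all sufficiently small $v$ in that cone.

The Pareto, weak Pareto and lexicographic preferences are solid. So is any preference given by an ordering cone with interior points, or by a $C^1$ utility without critical points. Transitivity is not required.

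Mirrlees [14] showed that replacing a nonconvex follower by its first-order conditions can lose the solution, because the leader may choose a point where several responses tie. The combined approach of Ye and Zhu [21] keeps the constraint $f(x,y)\le V(x)$ alongside the Karush–Kuhn–Tucker (KKT) system. Ye [20] developed it for multiobjective problems. Under a calmness hypothesis, her final multiplier rule [20, Theorem 4.3] involves $n+1$ points of $S(\bar x)$ when $x\in R^n$. This number comes from Carathéodory's theorem. It gives no bound when the leader chooses a function, as in the moral hazard problem that motivates the theory.

An example shows that the dependence on $n$ is real. Take $n\le\infty$, $|x_i|\le3^{-i}$, $Y=[0,1]$, and

$$f(x,y)=\sum_{i=1}^n x_iy^i,\qquad F(x,y)=y+\int_0^1f(x,z)\,dz-f(x,y).$$

On the feasible set $F\ge0$, with equality only at $(\bar x,\bar y)=(0,0)$. A combined multiplier rule with responses $y^1,\dots,y^k$ would give numbers $\mu_j,\beta$ such that

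$$\int_0^1\pi(z)\,dz-\sum_{j=1}^k\mu_j\pi(y^j)+\beta\pi'(0)=0$$

for all polynomials $\pi$ of degree at most $n$ with $\pi(0)=0$. The choice $\pi(z)=z^2\prod_j(z-y^j)^2$ forces $k>n/2-1$. For $n=\infty$ there is no finite rule. Adding a small linear term $\epsilon y$ to the follower's cost does not help: the leader cancels it with $\bar x_1=-\epsilon$, and the same argument applies.

Earlier genericity results do not say how typical this is. Jongen and Shikhman [10] describe generic bilevel feasible sets, and Ke et al. [12] prove generic partial calmness of the combined program, both for $n=1$. Jiang et al. [8, 9] obtain regularity or uniqueness of the response for almost every $x$ after a random perturbation. An optimal $x$, however, may lie in the exceptional set. For moral hazard, Ke and Ryan [11] and Azevedo and Wolff [1] use structural assumptions on utility and output. For convex scenario programs, Zhang et al. [23] bound the number of support constraints through a finite-dimensional structure in the uncertainty. We know of no published dimension-free bound for general bilevel programs.

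Write $\Phi=(F,G)$, $\phi=(f,g)$ and $N_0=N+q$. Fix $L\ge1$ and a positive integer $r$. We assume the following.

**(A1)** $X$ is a nonempty closed subset of $\{x\in\ell^1:|x_i|\le Li^{-2}\text{ for all }i\ge1\}$.

**(A2)** Each $\phi(x,\cdot)$ is $2\pi$-periodic on $R^m$, with $\|\phi(x,\cdot)\|_{C^r}\le L$ and $\|\phi(x,\cdot)-\phi(x',\cdot)\|_\infty\le L\|x-x'\|_1$.

**(A3)** $\Phi$ is Borel on $X\times Y$, bounded by $L$, and $L$-Lipschitz in $y$.

Periodicity can be arranged with a cutoff. Assumption (A1) and the Lipschitz bound in (A2) amount to a choice of coordinates. Indeed, let $X$ be any compact metric space on which $x\mapsto\phi(x,\cdot)$ is continuous in the supremum norm and bounded in $C^r$, with $r\ge2m$. As coordinates take the Fourier coefficients of $\phi(x,\cdot)$, interleaved with scaled continuous functions that separate points. The resulting $L$ depends only on the $C^r$ bound and on $m,p,r$.

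For $0<\sigma\le1/2$, the perturbed problem has data

$$\tilde\Phi(x,y)=\Phi(x,y)+\sigma\Big(\nu_0+\sum_{i\ge1}x_i\nu_i\Big),\qquad \tilde\phi(x,y)=\phi(x,y)+\sigma\xi(y).\tag{1}$$

The $\nu_i$ are independent random vectors in $R^{N_0}$ whose norms and densities are bounded by $L$. Independently of them,

$$\xi=\sum_{\omega\in Z^m}(1+|\omega|^2)^{-(2s+m)/4}\gamma_\omega e_\omega .$$

Here $(e_\omega)$ is the real orthonormal trigonometric basis, and the $\gamma_\omega$ are independent standard Gaussian vectors in $R^{1+p}$. Thus $\xi$ is a periodic Matérn field of smoothness $s$, and it does not depend on $x$.

Suppose that $s\ge s_0(m,N_0)$ and $r\ge2s$. Our main result, Theorem 3.1, states that the perturbed problem satisfies

$$E\,\sup\{\#S(\bar x):(\bar x,\bar y)\text{ is a weak Pareto solution}\}\le C\sigma^{-\alpha}\qquad\text{for every }\alpha>\frac m{r-s}.$$

The constant does not depend on the dimension of $X$. The supremum is inside the expectation, so no Pareto points are discarded.

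The proof has three steps. First, the low frequencies of $\xi$, together with $\nu$, locate the whole Pareto set up to a short list of candidates. Second, the high frequencies are independent of that list, and they prevent the follower's data from being flat over a long range of scales. Third, ties can then separate at only boundedly many scales, and into boundedly many groups at each.

Several underlying ideas are borrowed. Linear perturbations were used to obtain generic optimality conditions by Spingarn and Rockafellar [18], and the quantitative viewpoint is that of Spielman and Teng [17]. The principle that very degenerate jets have very large codimension goes back to Tougeron [19]. Passing from smooth data to semialgebraic sets through Taylor polynomials follows Yomdin and Comte [22].

Section 2 collects background and two results that do not use upper-level optimality. Section 3 proves the bound, its consequence for solid preferences, and the sharpness of the exponent. Section 4 derives the multiplier rule.

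## 2. Preliminaries and preliminary results.

From now on (A1)–(A3) hold, and (BLPP), $S$ and $V$ refer to the data (1). The vector of ones is $\mathbf1$. Constants $C,c>0$, and the meaning of "small," may depend on $Y,m,p,N_0,r,s,L$ and on exponents named in a statement. They do not depend on $\sigma$, or otherwise on $X,\Phi,\phi$.

Partial infima of Borel functions on Polish spaces are universally measurable, which covers our uses of Fubini's theorem. Elsewhere, probability and expectation may be read as outer probability and expectation.

When $S(x)\ne\emptyset$, put

$$\Psi_x(y)=\max\{\tilde f(x,y)-V(x),\ \tilde g_1(x,y),\dots,\tilde g_p(x,y)\}.$$

This symmetric treatment of objective and constraints is familiar from generalized semi-infinite programming (Günzel et al. [7]). Without any constraint qualification,

$$\Psi_x\ge0\ \text{ on }Y,\qquad S(x)=\{y\in Y:\Psi_x(y)=0\}.\tag{2}$$

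### 2.1. Background on Gaussian fields and semialgebraic sets.

The first two facts below are standard; see Bogachev [3].

**(G1)** For $s'<s$, the norm $\|\xi\|_{C^{s'}}$ has finite moments of all orders.

**(G2)** The Cameron–Martin space $H$ of $\xi$ is the periodic Sobolev space of order $s+m/2$. The laws of $\xi$ and $\xi+h$ differ by at most $\|h\|_H$ in total variation. For linearly independent $h_1,\dots,h_k\in H$ one can write $\xi=\xi'+\sum_i\tau_ih_i$, with $\tau$ Gaussian and independent of $\xi'$. The covariance of $\tau$ is the inverse Gram matrix, so its density is at most $\prod_i\|h_i\|_H$.

Let $\xi^R$ be the part of the series with $|\omega|>1/R$.

**(G3)** If $s>m/2$, then $E\|\xi^R\|_\infty\le CR^{s-m/2}$. For an integer $d<s$, small $R$ and any $z$, the vector $(R^{|\iota|-s}\partial^\iota\xi^R(z))_{|\iota|\le d}$ has covariance at least $cI$.

The first assertion of (G3) follows by summing absolute values. For the second, the components of $\xi$ are independent. In one component, a linear combination with coefficients $a_\iota$ has variance at least

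$$cR^m\sum_{1<R|\omega|\le2}\Big|\sum_\iota a_\iota(iR\omega)^\iota\Big|^2 .$$

These Riemann sums converge to a positive definite quadratic form in $a$.

We use the following facts from Bochnak et al. [2].

**(S1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. The fibers of a semialgebraic family have uniformly boundedly many connected components.

**(S2)** A positive finite semialgebraic function of $t$ lies between $t^K$ and $t^{-K}$ for some integer $K$ and all small $t>0$.

**(S3)** Outside a relatively closed subset of smaller dimension, the domain of a semialgebraic map is a $C^1$ manifold on which the map is $C^1$.

**(S4)** Near each $z\in Y$, the set $Y$ is homeomorphic to a cone with vertex $z$, by a homeomorphism preserving distance to $z$.

### 2.2. Flat jets.

Let $d$ be the largest even integer less than $s-1$, so that $1<s-d\le3$. A *jet* is a pair $w=(z,P)$, where $z\in Y$ and $P=(P_0,\dots,P_p)$ consists of polynomials on $R^m$ of degree at most $d$.

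**Definition 2.1.** With $\min\emptyset=+\infty$, let

$$M_w(t)=\min\{\max_jP_j(v):|v|=t,\ z+v\in Y\}.$$

The jet $w$ is *flat at* $t>0$ if $|M_w(t)|\le t^{d+1/2}$.

Fix a positive integer $k\le d/2$. Write

$$P=P'+\sum_{i=0}^{k-1}\tau_i|v|^{d-2i}\mathbf1,$$

with $P'$ in a fixed complementary space spanned by homogeneous polynomials. This gives coordinates $w=(w',\tau)$, where $w'=(z,P')$, and

$$M_{(w',\tau)}(t)=M_{(w',0)}(t)+\sum_i\tau_it^{d-2i}.\tag{3}$$

The next result says that flatness over many scales nearly determines $\tau$ from $w'$.

**Proposition 2.1.** *For every integer $e_0\ge1$ there are integers $K$ and $e_1,\dots,e_J\ge e_0$ with the following property. For small $t$, put $\varepsilon_j=t^{e_j}$. There are $\varepsilon_j^{-1/2}$-Lipschitz maps $w'\mapsto\Gamma_j(w')\in R^k$, depending on $t$, such that every jet with $|w|\le1/t$ that is flat throughout $[t^K,t]$ lies within $C\varepsilon_j$ of the graph of $\Gamma_j$ for some $j$.*

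**Proof.** Let $Z(t',t)$ be the set of jets with $|w|\le1/t$ that are flat throughout $[t',t]$. The sets

$$W_t=\bigcap_{0<t'<t}\overline{Z(t',t)}$$

are compact and form a semialgebraic family.

*Step 1: each $W_t$ is a graph over $w'$.* Let $w=(z,P)\in W_t$. Choose $w_n=(z_n,P^n)\to w$ with $w_n\in Z(t_n,t)$ and $t_n\downarrow0$. Fix $u>0$ smaller than $t$ and than the radius in (S4) at $z$. Compactness gives $M_w(u)\le\liminf M_{w_n}(u)$.

By (S4), each $y\in Y$ with $|y-z|=u$ lies on an arc in $Y$ along which the distance to $z$ increases strictly through $u$. So there are $y_n\to y$ in $Y$ with $|y_n-z_n|=u$. Hence $M_{w_n}(u)\to M_w(u)$.

It follows that $M_w(u)=O(u^{d+1/2})$ as $u\downarrow0$. By (3), at most one $\tau$ has this property for a given $w'$.

*Step 2: covering by Lipschitz graphs.* We claim that every semialgebraic family of compact graphs $W_t$ is covered, for small $t$, by finitely many neighborhoods of the kind stated. We use induction on $\max_t\dim W_t$, starting from the empty family.

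Let $W_t'$ consist of the points having no neighborhood in $W_t$ that is a Lipschitz graph. These sets are compact and form a semialgebraic family. By (S3) its dimension is smaller, so the induction hypothesis covers it. Let $e$ be the largest of $e_0$ and the exponents used. After $C$ is increased, the same neighborhoods cover all points within $t^e$ of $W'_t$.

The set $\{w\in W_t:\operatorname{dist}(w,W_t')\ge t^e\}$ is a compact, locally Lipschitz graph, and is therefore a Lipschitz graph. Its Lipschitz constant is semialgebraic in $t$. By (S2) it is at most $t^{-e'/2}$ for some integer $e'\ge e_0$. Kirszbraun's theorem extends the map to all $w'$, which completes the induction.

*Step 3: choice of $K$.* Let $e$ now be the largest of $e_0,\dots,e_J$. For fixed $t$, compactness shows that $Z(t',t)$ lies within $t^e$ of $W_t$ for all sufficiently small $t'$. The supremum of such $t'\le t$ is a positive semialgebraic function of $t$. By (S2) it exceeds $t^K$ for some $K$. □

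### 2.3. Ties at one scale.

**Proposition 2.2.** *Let $r>s$, $\alpha>m/(r-s)$ and $b>0$. There are $\eta>0$ and an integer $k_1$ such that, for small $\ell\le\sigma^{\alpha/m}$, the following holds with probability at least $1-C\ell^b$. For every $x\in X$, every subset of $S(x)$ of diameter at most $\ell$ is a union of at most $k_1$ sets of diameter at most $\ell^{1+\eta}$.*

**Proof.** Put $\vartheta=r-s-m/\alpha>0$, $\eta=\vartheta/(2m+2s)$ and $\ell'=\ell^{1+\eta}$. By (G1) we may assume that $|V(x)|\le1/\ell$ whenever $S(x)\neq\emptyset$.

Suppose the conclusion fails. Then some $S(x)$ contains $k_1$ points with mutual distances in $(\ell'/2,\ell]$. They belong to closed cubes $Q_1,\dots,Q_{k_1}$ of a fixed grid of mesh $\ell'/(10\sqrt m)$. These cubes are at least $\ell'/4$ apart. They lie in a ball of radius $3\ell$ centered at a point of a fixed $\ell$-net of $Y$.

On this ball, $(f(x,\cdot)-V(x),g(x,\cdot))$ is within $C\ell^r$ of its Taylor polynomial of degree $r-1$. Round the coefficients to multiples of $\ell^r$, and call the result $P$. There are at most $\ell^{-C_0}$ choices of the ball and $P$, with $C_0$ independent of $k_1$. For each there are at most $(C\ell^{-\eta m})^{k_1}$ choices of cubes. By (2),

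$$\Big|\min_{y\in Q_i\cap Y}\max_j\big(P_j(y)+\sigma\xi_j(y)\big)\Big|\le C\ell^r,\qquad i=1,\dots,k_1.\tag{4}$$

Fix one such choice. Take smooth bumps $\chi_i$, equal to $1$ on $Q_i$ and to $0$ on the other cubes, with $\|\chi_i\mathbf1\|_H\le C(\ell')^{-s}$. Apply (G2) with $h_i=\chi_i\mathbf1$. Given $\xi'$, the $i$th minimum in (4) is a constant plus $\sigma\tau_i$. Since $\sigma\ge\ell^{m/\alpha}$, the probability of (4) is at most

$$\big(C\ell^r\sigma^{-1}(\ell')^{-s}\big)^{k_1}\le(C\ell^{\vartheta-\eta s})^{k_1}.$$

The sum over all choices is at most $\ell^{-C_0}(C\ell^{\vartheta/2})^{k_1}$. It remains to choose $k_1$ large. □

## 3. The number of ties on the Pareto set.

For a continuous map $\zeta:Y\to R^{1+p}$, let $S_\zeta(x)$ be the lower-level solution set for the data $\phi(x,\cdot)+\zeta$. Put $\mathcal F(\zeta)=\{(x,y):x\in X,\ y\in S_\zeta(x)\}$.

**Definition 3.1.** Let $\mathcal P$ be the set of weak Pareto minimizers of $\tilde\Phi=(\tilde F,\tilde G)$ on $\mathcal F(\sigma\xi)$.

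Every weak Pareto solution of (BLPP) belongs to $\mathcal P$, because a competitor with smaller $\tilde G$ is again feasible.

Bilevel optimal values can jump when the lower-level data change. We first show that a sizable improvement is unlikely, even when the change is chosen after seeing $\xi$.

**Lemma 3.1.** *Let $U:X\times Y\to[-\Lambda,\Lambda]$ be Borel and $\Lambda$-Lipschitz in $y$. Put $v(\zeta)=\inf_{\mathcal F(\zeta)}U$, with $\inf\emptyset=\Lambda$. For $0<\delta\le\sigma$ and $0<\kappa\le\delta^2$,*

$$\Pr\Big(\inf_{\|h\|_\infty\le\kappa^2/2}v(\sigma\xi+h)<v(\sigma\xi)-C\delta\Big)\le C\kappa\delta^{-m-3},$$

*where $C$ may also depend on $\Lambda$.*

**Proof.** Let $z$ range over a $\delta$-net of $Y$ with at most $C\delta^{-m}$ points. With the same convention for the empty set, define

$$\psi_z(\zeta,u)=\inf\{U(x,z):(x,y)\in\mathcal F(\zeta),\ |y-z|^2\le u\}.$$

The Lipschitz property gives

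$$|\min_z\psi_z(\zeta,u)-v(\zeta)|\le C\delta\qquad\text{for }\delta^2\le u\le2\delta^2.\tag{5}$$

Set $T_z(\zeta,u)=\big(\zeta+\kappa(|\cdot-z|^2-u-\kappa)\mathbf1,\ u+2\kappa\big)$. We claim that

$$\psi_z(T_z(\zeta,u))\le\psi_z(\zeta+h,u)\qquad\text{if }\|h\|_\infty\le\kappa^2/2.\tag{6}$$

Let $y\in S_{\zeta+h}(x)$ with $|y-z|^2\le u$. Replace $\zeta+h$ by the first component of $T_z(\zeta,u)$. Every component of the lower-level data then decreases strictly at $y$, and increases strictly at every $y'$ with $|y'-z|^2\ge u+2\kappa$. So $y$ stays feasible, and the new lower-level problem has a solution. Any such $y'$ that is now feasible was feasible before, and is now strictly worse than $y$. Hence all new solutions have squared distance less than $u+2\kappa$ from $z$. This proves (6).

Let $u$ be uniform on $[\delta^2,2\delta^2]$ and independent of $\xi$. Put

$$D_z=\psi_z(\sigma\xi,u)-\psi_z(T_z(\sigma\xi,u)).$$

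By (6) with $h=0$, we have $D_z\ge0$. On $Y$, the shift in $T_z$ agrees with an element of $H$ of norm at most $C\kappa$. By (G2), the laws of $(\sigma\xi,u)$ and $T_z(\sigma\xi,u)$ differ by at most $C(\kappa/\sigma+\kappa/\delta^2)$ in total variation. Hence $ED_z\le C\kappa\delta^{-2}$.

By (5) and (6), all admissible $h$ satisfy

$$v(\sigma\xi+h)\ge v(\sigma\xi)-C\delta-\sum_zD_z.$$

Markov's inequality for the event $\sum_zD_z>\delta$ finishes the proof. □

We now fix the constants

$$A=48(N_0+m+5),\qquad k=4(2A+2m+1),\qquad s_0=16A(2k+1).\tag{7}$$

**Proposition 3.1.** *Let $s\ge m$, $0<\varepsilon\le\sigma$ and $R=\varepsilon^{A/s}$. There is a list of at most $C\varepsilon^{-A}$ points of $X$, determined by $\nu$ and $\xi-\xi^R$, with the following property. With probability at least $1-C\varepsilon$, for every $(x,y)\in\mathcal P$ the point $x$ is within $\ell^1$-distance $C\varepsilon$ of the list.*

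**Proof.** *Step 1: a problem that does not involve $\xi^R$.* Put $\delta=\varepsilon^{12}$ and $\kappa=\delta^{N_0+m+4}$. The values of $\tilde\Phi$ lie in a fixed box. Let $\theta$ range over a $\delta$-net of that box with at most $C\delta^{-N_0}$ points, and put

$$U_\theta=\max_j(\tilde\Phi_j-\theta_j).$$

A point $(\bar x,\bar y)\in\mathcal P$ minimizes $\max_j(\tilde\Phi_j-\tilde\Phi_j(\bar x,\bar y))$ on $\mathcal F(\sigma\xi)$. It therefore minimizes some $U_\theta$ to within $2\delta$.

Condition on $\nu$ and apply Lemma 3.1 to each $U_\theta$. The total failure probability is at most $C\delta$. By (G3), $E\|\xi^R\|_\infty\le CR^{s/2}\le C\kappa^2\varepsilon$. So we may also assume $\|\sigma\xi^R\|_\infty\le\kappa^2/4$. Define

$$\mathcal R=\bigcup_{\|h\|_\infty\le\kappa^2/4}\mathcal F\big(\sigma(\xi-\xi^R)+h\big).$$

Then $\mathcal F(\sigma\xi)\subseteq\mathcal R\subseteq\bigcup_{\|h\|_\infty\le\kappa^2/2}\mathcal F(\sigma\xi+h)$. For a suitable constant $C_1$, the $x$-component of every point of $\mathcal P$ thus lies in one of the sets

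$$X_\theta=\{x:\ (x,y)\in\mathcal R\text{ and }U_\theta(x,y)<\inf_{\mathcal R}U_\theta+C_1\delta\text{ for some }y\}.$$

These sets are determined by $\nu$ and $\xi-\xi^R$.

*Step 2: projections of $X_\theta$ have small volume.* Let $k_0=12N_0+1$. Let $I$ be a set of $k_0$ coordinates, with projection $\pi_I$. For $i\in I$ write $\nu_i=t_i\mathbf1+\nu_i'$, where $\nu'_i$ has first component zero. Fix $\xi$, the $\nu_i'$, and the $\nu_i$ with $i\notin I$. Then

$$U_\theta(x,y)=U^0(x,y)+\sigma\langle t,\pi_Ix\rangle,$$

and neither $U^0$ nor $\mathcal R$ depends on $t$.

Let $D(t)$ be the closed convex hull of $\pi_IX_\theta$. Adding two near-optimality inequalities and passing to convex hulls gives

$$\sigma\langle t-t',a-a'\rangle\le2C_1\delta\qquad\text{for }a\in D(t),\ a'\in D(t').$$

Following Minty [13], change variables from $(t,a)$ to $(\sigma t-a,a)$. The first new variable stays in a bounded set. When it is fixed, the inequality gives $|a-a'|^2\le2C_1\delta$. Therefore $\int\operatorname{vol}D(t)\,dt\le C\sigma^{-k_0}\delta^{k_0/2}$, where the integral is over the bounded range of $t$. Since the $\nu_i$ have bounded densities and supports,

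$$E\operatorname{vol}\big(\overline{\operatorname{co}}\,\pi_IX_\theta\big)\le C(\sqrt\delta/\sigma)^{k_0}\le C\varepsilon^{5k_0}.\tag{8}$$

*Step 3: the list.* Let $n=\lceil1/\varepsilon\rceil$. Suppose the projection of $X_\theta$ to the first $n$ coordinates is not within Euclidean distance $\varepsilon^2$ of an affine space of dimension less than $k_0$. Choosing points successively, we find in it the vertices of a $k_0$-simplex of volume at least $\varepsilon^{2k_0}/k_0!$. By the Cauchy–Binet formula, its image under some $\pi_I$ with $I\subseteq\{1,\dots,n\}$ has volume at least $c\varepsilon^{3k_0}$.

By (8), the probability that this happens for some $\theta$ and $I$ is at most

$$C\delta^{-N_0}n^{k_0}\varepsilon^{2k_0}\le C\varepsilon.$$

Otherwise each projected $X_\theta$ is covered by $C\varepsilon^{-2k_0}$ Euclidean balls of radius $C\varepsilon^2$. Since $\sum_{i>n}|x_i|\le L\varepsilon$, the set $X_\theta$ is covered by the same number of $\ell^1$-balls of radius $C\varepsilon$. Their centers can be taken from a fixed finite $\varepsilon$-net of $X$.

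The total number of centers is at most $C\varepsilon^{-36N_0-2}\le C\varepsilon^{-A}$. Take the first covering list of this size in a fixed enumeration, and the empty list if there is none. □

For $x\in X$ and $z\in Y$, let $w(x,z)=(z,P)$, where $P$ is the Taylor polynomial of degree $d$ at $v=0$ of

$$v\mapsto\big(\tilde f(x,z+v)-\tilde f(x,z),\ \tilde g(x,z+v)\big).$$

**Proposition 3.2.** *Let $s\ge s_0$, $r\ge2s$ and $b>0$. There is $K$ such that, for small $t\le\sigma^{1/r}$, the following holds with probability at least $1-Ct^b$. No jet $w(x,z)$ with $(x,y)\in\mathcal P$ and $z\in Y$ is flat throughout $[t^K,t]$.*

**Proof.** Apply Proposition 2.1 with $k$ from (7) and $e_0\ge\max\{8r,b\}$. By (G1) we may assume $\|\xi\|_{C^{d+1}}\le t^{-1/2}$. Then all the jets $w(x,z)$ have norm at most $1/t$.

Fix $j$ and write $\varepsilon=\varepsilon_j$, $\Gamma=\Gamma_j$. We have $\varepsilon\le\sigma^8$ and $\varepsilon\le t^b$. It suffices to bound by $C\varepsilon$ the probability that $\xi$ obeys this norm bound and one of the jets in the statement is within $C\varepsilon$ of the graph of $\Gamma$.

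Apply Proposition 3.1 with $\varepsilon^2$ in place of $\varepsilon$, so that $R=\varepsilon^{2A/s}$. Outside its exceptional event, replace $x$ by a point $x'$ of the list with $\|x-x'\|_1\le C\varepsilon^2$. By (A2), interpolation between $C^0$ and $C^r$, and $r\ge2d$,

$$\|\phi(x,\cdot)-\phi(x',\cdot)\|_{C^d}\le C(\varepsilon^2)^{1-d/r}\le C\varepsilon .$$

Replace $z$ by a nearest point $z'$ of a fixed $\varepsilon^2$-net of $Y$. The two replacements move the jet by at most $C\varepsilon$. Writing $w(x',z')=(w',\tau)$, we obtain

$$|\tau-\Gamma(w')|\le C\varepsilon^{1/2}.\tag{9}$$

There are at most $C\varepsilon^{-2A-2m}$ pairs $(x',z')$.

We estimate the probability of (9) without conditioning on any of the good events. Given $\nu$ and $\xi-\xi^R$, the pairs are fixed and the law of $\xi^R$ is unchanged. The coordinates $\tau$ belong to degrees at least $d-2k+2\ge s-(2k+1)$. A lower bound $cI$ on a Gaussian covariance passes to conditional covariances. So (G3) shows that, given also $w'$, the vector $\tau$ is Gaussian with standard deviation at least

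$$c\sigma R^{2k+1}\ge c\,\varepsilon^{1/8}\varepsilon^{1/8}$$

in every direction. Here we used $s\ge s_0$.

Thus (9) has probability at most $C\varepsilon^{k/4}$ for each pair. Since $k/4=2A+2m+1$, the sum over all pairs is at most $C\varepsilon$. □

We can now prove the main result.

**Theorem 3.1 (Dimension-Free Bound).** *Assume (A1)–(A3), $s\ge s_0$ and $r\ge2s$, and perturb the data as in (1). Let*

$$\mathcal N=\sup\{\#S(x):(x,y)\in\mathcal P\},$$

*with $\mathcal N=0$ if $\mathcal P$ is empty. For every $\alpha>m/(r-s)$ and $B>0$ there is $C=C(Y,m,p,N_0,r,s,L,\alpha,B)$ such that*

$$\Pr(\mathcal N>T)\le CT^{-B}\quad\text{for all }T\ge C\sigma^{-\alpha},\qquad\text{and}\qquad E\mathcal N\le C\sigma^{-\alpha}.$$

*In particular, almost surely one finite number bounds $\#S(\bar x)$ at all weak Pareto solutions of the perturbed problem.*

**Proof.** We may assume $B>1$. Take $\eta,k_1,K$ from Propositions 2.2 and 3.2 with $b=mB$. Let $\ell\le\sigma^{\alpha/m}$ be small, and put $\ell_n=\ell^{(1+\eta)^n}$ for $n\ge0$. Then $\ell\le\sigma^{1/r}$ and $\ell_{n+1}\le\ell_n/2$.

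Outside an event of probability at most $C\ell^b$, both propositions hold at every scale $\ell_n$, and $\|\xi\|_{C^{d+1}}\le\ell^{-1/4}$. We show that then $\mathcal N\le C\ell^{-m}$.

Fix $(x,y)\in\mathcal P$ and $z\in S(x)$, and put $w=w(x,z)$. Suppose another point of $S(x)$ is at distance $t\le\ell$ from $z$. By (2), the minimum of $\Psi_x$ over $\{y'\in Y:|y'-z|=t\}$ is zero. Taylor's theorem gives

$$|M_w(t)|\le C\ell^{-1/4}t^{d+1}\le t^{d+1/2},$$

so $w$ is flat at $t$.

By (S1), the radii at which $w$ is flat form a union of at most $C$ intervals or points. By Proposition 3.2, none of these contains an interval $[\ell_n^K,\ell_n]$. So each meets only boundedly many of the blocks $(\ell_{n+1},\ell_n]$. Consequently, for a constant $C_2$:

$$\text{the distances from any }z\in S(x)\text{ to the rest of }S(x)\text{ meet at most }C_2\text{ blocks.}\tag{10}$$

Partition $S(x)$ into at most $C\ell^{-m}$ sets of diameter at most $\ell_0$, and make each the root of a tree. A node at depth $n$ has diameter at most $\ell_n$. If its diameter is at most $\ell_{n+1}$, give it one child equal to itself. Otherwise use Proposition 2.2 to split it into at most $k_1$ disjoint children of diameter at most $\ell_{n+1}$.

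If a node at depth $n$ is split, each of its points has another point of the node at a distance in $(\ell_{n+1}/2,\ell_n]$. This distance lies in block $n$ or block $n+1$. By (10), each point belongs to at most $2C_2$ split nodes. Any finite set of distinct points is separated at some finite depth. So each root contains at most $k_1^{2C_2}$ points.

We have proved $\Pr(\mathcal N>C\ell^{-m})\le C\ell^{mB}$ for all small $\ell\le\sigma^{\alpha/m}$. This is the tail bound, and integrating it gives the bound on the expectation. □

**Corollary 3.1 (Local Solutions and General Preferences).** *Under the assumptions of Theorem 3.1, almost surely $S(\bar x)$ is finite at every local weak Pareto solution $(\bar x,\bar y)$. If $F$ is continuous, the same holds simultaneously at all local solutions for all solid preferences.*

**Proof.** Consider the following countable family of problems. Replace $X$ by its intersection $X'$ with a closed ball of rational radius, centered in a fixed countable dense subset of $X$. Replace $\tilde F$ by

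$$D\tilde F(x,y)+T\operatorname{dist}(y,B')\mathbf1,$$

where $D$ is an invertible rational matrix, $T$ is a positive integer, and $B'$ is a rational ball in $R^m$. Each problem satisfies the assumptions with a larger $L$. Almost surely, the conclusion of Theorem 3.1 holds for all of them.

Let $(\bar x,\bar y)$ be a local solution for a solid preference. Choose $D$ so that $\{v:Dv<0\}$ lies in the cone of Definition 1.1 at $\tilde F(\bar x,\bar y)$. By continuity, no nearby feasible point has $D\tilde F(x,y)<D\tilde F(\bar x,\bar y)$. For the weak Pareto preference this holds with $D=I$, without continuity.

Choose $X'\ni\bar x$ and $B'\ni\bar y$ small, and then $T$ large enough to exclude competitors with distant $y$. Then $(\bar x,\bar y)$ belongs to the set $\mathcal P$ of the modified problem. The lower level is unchanged, so $S(\bar x)$ is finite. □

The exponent in Theorem 3.1 is sharp even for one objective.

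**Theorem 3.2 (Sharpness).** *Let $s\ge s_0$, $r\ge2s$ and $0<\alpha<m/(r-s)$. There are $Y$, $L$ and $c>0$ with the following property. For every small $\sigma$ there is a problem satisfying (A1)–(A3), with $N=1$ and $p=q=0$, whose perturbation is solvable and, with probability at least $1/2$, has $\#S(\bar x)\ge c\sigma^{-\alpha}$ at every solution.*

**Proof.** Let $Q=[0,1/2]^m$, $y_0=(1,\dots,1)$ and $Y=Q\cup\{y_0\}$. Choose a noninteger $s'\in(0,s)$ with $m/(r-s')\ge\alpha$. For a small constant $c_1$, fixed below, take a uniform grid on $Q$ of mesh $\ell\asymp(\sigma/c_1)^{1/(r-s')}$ such that $e:=\sigma\ell^{s'}\le c_1\ell^r$. Let $\mathcal S$ be the space of tensor-product $C^r$ splines of degree $r+1$ on this grid.

Fix a linear extension operator $\mathcal E$ from $Q$ to periodic functions vanishing at $y_0$, bounded in both the $C^r$ and $C^{m+1}$ norms. Higher-order reflection followed by a cutoff gives one. Let $X$ consist of the Fourier coefficient sequences $x$ of the functions $\mathcal Ea$, with $a\in\mathcal S$ and $\|a\|_{C^r(Q)}\le1$. The $C^r$ norm here is the largest supremum norm of a derivative. Set

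$$f(x,\cdot)=\mathcal Ea,\qquad F(x,y)=\int_Qa+3\cdot1_Q(y).$$

Then (A1)–(A3) hold with $L$ independent of $\sigma$, and solutions exist by compactness.

Up to a constant, $\tilde F(x,y_0)$ is a linear functional $\Lambda(a)$. Fourier coefficients are bounded in $\ell^1$ by a multiple of the $C^{m+1}$ norm. Norm equivalence for polynomials on a grid cell therefore gives, for $a\in\mathcal S$ and small $\sigma$,

$$\Big|\Lambda(a)-\int_Qa\Big|\le C\sigma\|a\|_{C^{m+1}(Q)}\le C\sigma\ell^{-2m-1}\|a\|_{L^1(Q)}\le\tfrac12\|a\|_{L^1(Q)}.\tag{11}$$

The point $y_0$ is an optimal response exactly when $a\ge h:=\sigma\xi(y_0)-\sigma\xi$ on $Q$. With probability at least $1/2$ we have $\|h\|_{C^{s'}}\le C\sigma$. Spline quasi-interpolation (Schumaker [16]) approximates $h$ with uniform error at most $Ce$ and with $C^r$ norm at most $Ce\ell^{-r}$. Adding a constant gives $a_0\in\mathcal S$ with

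$$0\le a_0-h\le Ce,\qquad\|a_0\|_{C^r(Q)}\le Cc_1\le1/4 .$$

Hence every solution has $\bar y=y_0$, and its spline $\bar a$ satisfies $\bar a\ge h$ and $\Lambda(\bar a-a_0)\le0$. Since $\bar a-a_0\ge-Ce$, inequality (11) yields $\|\bar a-a_0\|_{L^1(Q)}\le Ce$.

Call a cell bad if the $C^r$ norm of $\bar a$ on it exceeds $1/2$. On a bad cell, the $L^1$ norm of $\bar a-a_0$ is at least $c\ell^{r+m}$. So there are at most $Cc_1\ell^{-m}$ bad cells. For small $c_1$, there are at least $c\ell^{-m}$ B-splines with disjoint supports in $Q$ that contain no bad cell.

If $\bar a>h$ throughout one of these supports, we could subtract a small multiple of that B-spline and remain feasible. By (11) this would lower $\Lambda$. So each support contains a point of $S(\bar x)$, and $\#S(\bar x)\ge c\ell^{-m}\ge c\sigma^{-\alpha}$. □

**Remark 3.1.** (i) In Theorem 3.2 the dimension of $X$ is of order $\ell^{-m}$. The number of ties can therefore remain comparable to Carathéodory's count until $n$ is nearly of order $\sigma^{-m/(r-s)}$. Theorem 3.1 shows that it stops growing there, up to an arbitrarily small loss in the exponent.

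(ii) If (A2) holds for every $r$, with $L$ depending on $r$, then $E\mathcal N=O(\sigma^{-\alpha})$ for every $\alpha>0$ and each fixed $s\ge s_0$.

(iii) The threshold $s_0$ in (7) is quadratic in $m+N_0$, with a very large numerical factor. We have not tried to reduce it, and we make no claim about smaller $s$ or about $r<2s$.

## 4. A finite multiplier rule for the combined approach.

Suppose that a rule of the form in Ye [20, Theorem 4.3] holds at a weak Pareto solution of the perturbed problem. Lower-level multiplier sets are convex, so terms with the same response can be merged. The $n+1$ terms then reduce to at most $\mathcal N$. We now derive such a rule directly, in any dimension and without calmness.

In this section $X$ is convex. For every finite-dimensional polytope $\Delta\subseteq X$, we assume that $\Phi$ is $C^1$ on $\Delta\times\operatorname{int}Y$ and that $\phi$ is $C^2$ on $\Delta\times R^m$. The derivative $D_x$ at $\bar x$ is then linear on the span of $X-\bar x$. We write $N^c(y;Y)$ for the Clarke normal cone.

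**Definition 4.1.** A response $\bar y\in S(\bar x)$ is *nondegenerate* if $\bar y\in\operatorname{int}Y$ and the lower-level problem satisfies linear independence of the active gradients, strict complementarity and the second-order sufficient condition there. Its KKT multiplier is denoted by $\bar u$.

Nothing is assumed about the other points of $S(\bar x)$.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1 and the convexity and smoothness just stated. Almost surely, the following holds at every local weak Pareto solution $(\bar x,\bar y)$ for which $\bar y$ is nondegenerate.*

*The set $S(\bar x)\setminus\{\bar y\}=\{y^1,\dots,y^l\}$ is finite, and $l<\mathcal N$ if the solution is global. There are nonnegative vectors $\lambda\in R^N$, $\eta^G\in R^q$ and $(\mu_i,u^i)\in R^{1+p}$, not all zero, and vectors $\beta\in R^m$, $\eta^g\in R^p$, such that*

$$\begin{aligned}\mathcal L(x,y)={}&\langle\lambda,\tilde F(x,y)\rangle+\langle\eta^G,\tilde G(x,y)\rangle+\sum_{i=1}^l\Big[\mu_i\big(\tilde f(x,y)-\tilde f(x,y^i)\big)-\langle u^i,\tilde g(x,y^i)\rangle\Big]\\&+\langle\beta,(\nabla_y\tilde f+\bar u\nabla_y\tilde g)(x,y)\rangle+\langle\eta^g,\tilde g(x,y)\rangle\end{aligned}$$

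*satisfies*

$$D_x\mathcal L(\bar x,\bar y)(x-\bar x)\ge0\ \ \forall x\in X,\qquad\nabla_y\mathcal L(\bar x,\bar y)=0,\qquad\langle\eta^G,\tilde G(\bar x,\bar y)\rangle=0,\tag{12}$$

$$\eta^g_j=0\ \text{ if }\tilde g_j(\bar x,\bar y)<0,\qquad\langle\nabla_y\tilde g_j(\bar x,\bar y),\beta\rangle=0\ \text{ if }\tilde g_j(\bar x,\bar y)=0,\tag{13}$$

$$0\in(\mu_i\nabla_y\tilde f+u^i\nabla_y\tilde g)(\bar x,y^i)+N^c(y^i;Y),\qquad\langle u^i,\tilde g(\bar x,y^i)\rangle=0 .\tag{14}$$

*If $N=1$, one can take $\lambda=1$.*

**Proof.** The assertions about $l$ follow from Theorem 3.1 and Corollary 3.1.

For $h\in X-\bar x$ put $x_t=\bar x+th$. By the sensitivity theorem for nondegenerate minimizers (Fiacco [5]), there is a $C^1$ branch $(y_t,u_t)$ of KKT pairs starting at $(\bar y,\bar u)$. For small $t\ge0$, the point $y_t$ minimizes $\tilde f(x_t,\cdot)$ over the feasible points in a fixed open ball $B$ around $\bar y$. Take $B$ with no $y^i$ in its closure.

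Write $F_j'(h)$, $G_j'(h)$ and $f'(h)$ for the derivatives at $t=0$ of the perturbed functions along $(x_t,y_t)$. They are linear in $h$. Define

$$\psi(t)=\min_{z\in Y\setminus B}\max\{\tilde f(x_t,z)-\tilde f(x_t,y_t),\ \tilde g_1(x_t,z),\dots,\tilde g_p(x_t,z)\}.$$

If $\psi(t)>0$, then $y_t\in S(x_t)$. When $l=0$ this holds for all small $t$, and the terms involving $\psi$ and $b$ below are omitted. Otherwise $\psi(0)=0$, and the minimum is attained exactly at $y^1,\dots,y^l$.

Let $\Sigma_i$ be the compact convex set of $(\mu_i,u^i)$ in the unit simplex that satisfy (14). Put

$$b(h)=\max_i\max_{(\mu,u)\in\Sigma_i}\Big\{\mu\big(f'(h)-D_x\tilde f(\bar x,y^i)h\big)-\langle u,D_x\tilde g(\bar x,y^i)h\rangle\Big\}.$$

We need the following estimate, of the type due to Gauvin and Dubeau [6]:

$$-\psi(t)\le t\,b(h)+o(t).\tag{15}$$

The function $\psi$ is Lipschitz. Let $t>0$ be a small point of differentiability, and let $z$ be a minimizer. Then $z$ is close to some $y^i$. The vector $(\psi'(t),0)$ is a regular subgradient at $(t,z)$ of the maximum function plus the indicator of $Y$.

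The sum and maximum rules (Rockafellar and Wets [15]) give convex weights on the active terms. With these weights, the $t$-derivatives sum to $\psi'(t)$, and minus the sum of the $z$-gradients is a limiting normal to $Y$. As $t\downarrow0$, every cluster point of the weights and minimizers consists of some $y^i$ and an element of $\Sigma_i$. Hence $\liminf\psi'(t)\ge-b(h)$, and integration gives (15).

Local optimality and (15) imply, with $j'$ ranging over the active upper-level constraints,

$$\max\{\max_jF'_j(h),\ \max_{j'}G'_{j'}(h),\ b(h)\}\ge0\qquad\forall h\in X-\bar x.$$

This is a maximum over a compact convex set of weights in a finite-dimensional space. The minimax theorem gives one choice of $\lambda,\eta^G,(\mu_i,u^i)$ that works for all $h$. These weights have total sum one and satisfy (14). For them, the first line of $\mathcal L$ has nonnegative derivative along every path $(x_t,y_t)$.

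The lower-level KKT matrix is nonsingular, so we can choose $(\beta,\eta^g)$ to satisfy (13) and $\nabla_y\mathcal L(\bar x,\bar y)=0$. Differentiating the KKT equations and using (13) shows that the second line of $\mathcal L$ has derivative zero along each path. This proves (12).

Now let $N=1$. We use the observation of Clarke [4] that monotone perturbations give calmness almost everywhere. Take $X'$ and $B'$ as in Corollary 3.1. Take a smooth periodic $\chi\ge0$ that vanishes on $B'$ and equals $1$ on a finite union of rational balls. Countably many such triples suffice. The function

$$v(e)=\inf\{\tilde F(x,y):x\in X',\ y\in B'\cap S_{\sigma\xi+e\chi\mathbf1}(x),\ \tilde G(x,y)\le e\mathbf1\}$$

is nonincreasing in $e$. It therefore has a finite derivative at almost every point where it is finite.

Changing $e$ moves $(\xi,\nu_0)$ along a line. By (G2), the conditional law on almost every such line is absolutely continuous. So almost surely, for every triple with $v(0)<\infty$, there is $\rho\ge0$ such that $v(e)\ge v(0)-\rho e$ for small $e\ge0$.

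Choose the triple so that $X'\times B'$ is a small neighborhood of the solution and $\chi=1$ near each $y^i$. Then $v(0)=\tilde F(\bar x,\bar y)$. For small $t$, the point $(x_t,y_t)$ is admissible for $v(e)$ whenever

$$e>\max\{0,-\psi(t),\max_j\tilde G_j(x_t,y_t)\}.$$

Together with (15), this gives

$$F'(h)+\rho\max\{0,\ b(h),\ \max_{j'}G'_{j'}(h)\}\ge0\qquad\forall h\in X-\bar x .$$

The same minimax argument now yields multipliers with $\lambda=1$. □

**Remark 4.1.** Conditions (12)–(14) correspond to (24)–(27) of Ye [20], with Fritz John multipliers at the competing responses. The sum excludes $\bar y$. The abnormal multiplier that the constraint $f\le V$ always admits therefore cannot be used to satisfy the nontriviality requirement. Nondegeneracy of $\bar y$ is a hypothesis of Theorem 4.1, and we do not claim that it holds at every Pareto solution. The results of §3 do not need it.
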